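# Cube Root Asymptotics in Empirical Risk Minimization by Coin Tossing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider classification with labels $Y=\pm1$, a feature $X\in[0,1]$, and classifiers with a fixed number $K$ of thresholds. Mohammadi and van de Geer (2005) showed that the empirical risk minimizer converges at rate $n^{-1/3}$, and that its limit law is that of the minimizer of a Gaussian process with quadratic drift. They deduced this from the Kim–Pollard Theorem. We give a direct and elementary proof under the same assumptions.

Near an optimal threshold, a label is a fair coin toss which is occasionally overruled in favor of the optimal classifier. The local empirical risk is therefore exactly a Brownian motion read on a monotone clock, plus a monotone count. Chebyshev's inequality, applied to the clock and the count, gives a single approximation. The convergence of the process, the rate and the limit law all follow from it.

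**Keywords:** Brownian motion, coupling, cube root asymptotics, empirical risk minimization, threshold classifiers

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\in[0,1]\times\{-1,1\}$ with law $P$. For a family of classifiers $\{h_a\}$, the risk and the empirical risk are
$$L(a):=P(h_a(X)\ne Y),\qquad L_n(a):=\frac1n\sum_{i=1}^n\mathbb 1(h_a(X_i)\ne Y_i).$$
The main theorem of Mohammadi and van de Geer (2005, Theorem 1) describes the asymptotic behavior of $L_n$ and its minimizer when $h_a$ changes sign at $K$ thresholds. The family need not contain the Bayes classifier. Our aim is a simple proof of this theorem in full. The argument uses the ordering of the line, and we do not treat their extension to higher dimensions.

The case $K=1$ is due to Mohammadi and van de Geer (2003), and Merkl and Mohammadi (2007) give lower bounds of order $n^{-1/3}$. The limit law goes back to Chernoff (1964). It also arises for split points of decision trees, see Banerjee and McKeague (2007).

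The usual proof of such a result, after consistency, has three parts: a maximal inequality and a peeling argument for the rate, a functional central limit theorem for the local process, and an argmax theorem. These are contained in the theorem of Kim and Pollard (1990), and are presented separately in van der Vaart and Wellner (1996, Section 3.2). For isotonic estimators, Leurgans (1982) similarly works with a local and a global condition. Closest to our approach are the Brownian couplings used in monotone estimation, see Durot (2007), Han and Kato (2022), and the survey by Durot and Lopuhaä (2018). They give finer information than we need, by combining strong approximations of Komlós–Major–Tusnády type with separate localization bounds.

Our proof uses the classical Glivenko–Cantelli theorem, Chebyshev's inequality and basic properties of Brownian motion. It needs no entropy bound, maximal inequality, central limit theorem, strong approximation theorem or argmax theorem, and it has no separate step for the rate. The gain comes from an exact representation, equation (9) below, in which everything that has to be estimated is monotone.

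The individual devices are classical. Extracting a fair coin from a discrete variable is known from local limit theory (McDonald, 1979). Embedding a simple random walk by exit times is the simplest case of the construction of Skorokhod (1965), see also Knight (1962). Passing from a grid to an interval by monotonicity is the Glivenko–Cantelli argument. A quadratic weight like ours appears in Lemma 4.1 of Kim and Pollard (1990), where it is used for the rate.

Section 2 states the results and Section 3 contains the proofs. We write
$$F_0(x):=P(Y=1\mid X=x),\qquad \eta(x):=2F_0(x)-1=E(Y\mid X=x).$$
The distribution of $X$ is $G$, with density $g$, and $\|\cdot\|$ is the Euclidean norm. Throughout, $r:=n^{1/3}$.

## 2. Cube Root Asymptotics

The scale $r$ can be explained informally as follows. A threshold moved a distance $u/r$ from its optimal position passes of the order of $r^2|u|$ observations. If their labels were fair coin tosses, the number of errors would change by an amount of order $r|u|^{1/2}$. A fraction of order $|u|/r$ of the tosses is overruled, which adds of the order of $ru^2$ errors. The two effects balance when $u$ is of order one. In Section 3 we turn this description into an identity.

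### 2.1 Classifiers with $K$ Thresholds

Let $U_K:=\{a\in[0,1]^K:a_1<\dots<a_K\}$ and $\sigma_k:=(-1)^{k-1}$. For $a$ in the closure $\overline U_K$, put
$$h_a(x):=-1+2\sum_{k=1}^K\sigma_k\mathbb 1(x\ge a_k).\tag{1}$$
On $[0,1)$, this is the classifier of Mohammadi and van de Geer (2005). The value at $x=1$ is immaterial, since it does not depend on $a$ in either definition. Let $\hat a_n$ be any measurable choice of a minimizer of $L_n$ over $U_K$.

**Theorem 1** (Mohammadi and van de Geer, 2005) *Let $L$ be continuous on $U_K$, with a unique minimizer $a^*$, lying in the interior of $U_K$. For each $k$, let $F_0$ have a derivative $f_0(a_k^*)\neq0$ at $a_k^*$, and let $g$ be continuous near $a_k^*$ with $g_k:=g(a_k^*)>0$. Put*
$$v_k:=2\sigma_kf_0(a_k^*)g_k,\qquad \mathcal V:=\operatorname{diag}(v_1,\dots,v_K).$$
*Then $\mathcal V$ is positive definite, and the process*
$$Z_n(t):=n^{2/3}\big[L_n(a^*+tn^{-1/3})-L_n(a^*)\big],\qquad t\in\mathbb R^K,$$
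*converges in distribution to a continuous Gaussian process $Z$ with mean $t^T\mathcal Vt/2$ and covariance*
$$H(s,t)=\sum_{k=1}^Kg_k\min(|s_k|,|t_k|)\,\mathbb 1(s_kt_k>0).$$
*Almost surely $Z$ has a unique minimizer $U$, and*
$$n^{1/3}(\hat a_n-a^*)\to^{\mathcal L}U.$$

Convergence of processes refers to uniform convergence on compact sets, so the values given to $L_n$ outside $U_K$ do not matter. The original statement also assumes that $F_0(0)<1/2$, and that $F_0$ has a non-zero derivative in a whole neighborhood of each $a_k^*$. We use neither assumption.

As in the original paper, the limit law of the risk follows.

**Corollary 2** *In the setting of Theorem 1, $n^{2/3}[L(\hat a_n)-L(a^*)]\to^{\mathcal L}U^T\mathcal VU/2$.*

### 2.2 A Brownian Approximation

Let $W_1,\dots,W_K$ be independent two-sided standard Brownian motions. We realize the limit process as
$$Z(t):=\sum_{k=1}^K\big[W_k(g_kt_k)+v_kt_k^2/2\big],\tag{2}$$
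which has the required mean and covariance. Theorem 1 will be deduced from the following result.

**Theorem 3** *Under the assumptions of Theorem 1, one can construct, for each $n$, a sample of size $n$ from $P$ on the same probability space as $Z$, in such a way that*
$$\Delta_n:=\sup_{\|t\|<M_n}\frac{|Z_n(t)-Z(t)|}{1+\|t\|^2}\to0\quad\text{in probability}$$
*for every positive sequence $M_n=o(n^{1/3})$.*

The range of $t$ is so wide that consistency alone places the rescaled estimator inside it. For this reason no preliminary rate is needed.

## 3. Proof of Theorem 1 and Theorem 3

We use the following textbook facts about a standard Brownian motion $B$, see Mörters and Peres (2010).

**(B1)** Almost surely, $B(s)/s\to0$ as $s\to\infty$.

**(B2)** Let $\theta$ be the first time at which $|B|=1$, and let $\xi:=B(\theta)$. Then $\xi=\pm1$ with equal probabilities, $E\theta=1$ and $E\theta^2<\infty$. Put $\tau_0:=0$ and $\tau_j:=\inf\{s>\tau_{j-1}:|B(s)-B(\tau_{j-1})|=1/r\}$. By scaling and the strong Markov property, the pairs
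$$\big(r[B(\tau_j)-B(\tau_{j-1})],\ r^2[\tau_j-\tau_{j-1}]\big),\qquad j\ge1,$$
are independent copies of $(\xi,\theta)$. We call them the *steps* of $B$.

### 3.1 The Risk Function and Consistency

Let
$$S(x):=E[Y\mathbb 1(X<x)]=\int_{[0,x)}\eta\,dG,\qquad S_n(x):=\frac1n\sum_{i=1}^nY_i\mathbb 1(X_i<x).$$
Since $\mathbb 1(h_a(x)\ne y)=(1-yh_a(x))/2$, equation (1) gives
$$L(a)=c+\sum_{k=1}^K\sigma_kS(a_k),\qquad L_n(a)=c_n+\sum_{k=1}^K\sigma_kS_n(a_k),\tag{3}$$
where $c$ and $c_n$ do not depend on $a$.

Thus $\sigma_kS$ has a local minimum at $a_k^*$. Its derivative there is $\sigma_k\eta(a_k^*)g_k$, so $\eta(a_k^*)=0$. It follows that $\sigma_k(\eta g)(a_k^*+x)=v_kx+o(x)$ as $x\to0$, and by integration
$$\sigma_k[S(a_k^*+x)-S(a_k^*)]=v_kx^2/2+o(x^2).\tag{4}$$
As $v_k\ne0$, minimality forces $v_k>0$.

The classifier $h^*:=h_{a^*}$ equals $-\sigma_k$ just to the left of $a_k^*$, and $\sigma_k$ at $a_k^*$ and just to its right. So we can fix $\delta>0$ such that the windows $I_k:=[a_k^*-\delta,a_k^*+\delta]$ are disjoint subsets of $(0,1)$ containing no other threshold, and
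$$g>0\quad\text{and}\quad\operatorname{sign}\eta=h^*\qquad\text{on }I_k\setminus\{a_k^*\}.\tag{5}$$

**Lemma 4** *The estimator $\hat a_n$ converges to $a^*$ in probability.*

**Proof** Varying one coordinate at a time in (3), we see that the continuity of $L$ on $U_K$ implies that of $S$ on $[0,1]$. Hence $L$ is continuous on the compact set $\overline U_K$. Let $b$ be any minimizer over this set.

Suppose $b\notin U_K$. Equal adjacent coordinates cancel in (1), leaving $K-2j$ distinct thresholds for some $j\ge1$. Some $a_k^*$ is not among them. Near this point $h_b$ is constant, so by (5) we have $h_b\eta<0$ and $g>0$ on a short open interval to one side of it. Reverse $h_b$ on $j$ separated half-open subintervals of that interval. The new classifier has its parameter in $U_K$ and a strictly smaller risk, a contradiction.

So $a^*$ is the only minimizer on $\overline U_K$. By (3) and the Glivenko–Cantelli theorem, applied to each label separately,
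$$0\le L(\hat a_n)-L(a^*)\le2K\sup_x|S_n(x)-S(x)|\to0$$
in probability. The lemma follows by compactness. ∎

### 3.2 Proof of Theorem 3

**The sample.** Fix $n$, and draw $X_1,\dots,X_n$ from $G$, independently of each other and of the Brownian motions. Attach a pair $(\xi_i,\theta_i)$ to each $X_i$ as follows, counting the features outward from $a_k^*$.

- The $j$th feature in $[a_k^*,a_k^*+\delta]$ receives the $j$th step of $(W_k(s))_{s\ge0}$.
- The $j$th feature in $[a_k^*-\delta,a_k^*)$ receives the $j$th step of $(W_k(-s))_{s\ge0}$.
- Features outside the windows receive fresh independent copies of $(\xi,\theta)$.

No step is used twice. By (B2), the pairs are therefore independent copies of $(\xi,\theta)$ given the features, and in particular they are independent of the features. With further independent variables $R_i$, uniform on $[0,1]$, define
$$Y_i:=\begin{cases}\operatorname{sign}\eta(X_i)&\text{if }R_i<|\eta(X_i)|,\\ h^*(X_i)\,\xi_i&\text{otherwise.}\end{cases}$$
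The vectors $(X_i,Y_i,\xi_i,\theta_i)$ are i.i.d., and $E(Y_i\mid X_i)=\eta(X_i)$. So the $(X_i,Y_i)$ form a sample from $P$. Moreover, (5) gives
$$d_i:=h^*(X_i)Y_i-\xi_i\in\{0,2\}\qquad\text{whenever }X_i\text{ lies in a window.}\tag{6}$$

**The representation.** For $|u|\le\delta r$, let $J_k(u)$ be the interval between $a_k^*$ and $a_k^*+u/r$, closed on the left and open on the right. By (3),
$$Z_n(t)=\sum_{k=1}^K\ \frac1r\sum_{i:\,X_i\in J_k(t_k)}h^*(X_i)Y_i,\qquad\|t\|\le\delta r.\tag{7}$$
Define the clock and the count by
$$T_k(u):=\frac{\operatorname{sign}u}{r^2}\sum_{i:\,X_i\in J_k(u)}\theta_i,\qquad D_k(u):=\frac1r\sum_{i:\,X_i\in J_k(u)}d_i.\tag{8}$$
Both vanish at $0$, and by (6) both are monotone on each side of $0$. The numbers $\xi_i/r$ with $X_i\in J_k(u)$ are consecutive increments of $W_k$, from time $0$ to time $T_k(u)$. Their sum is thus $W_k(T_k(u))$, and (7) becomes
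$$Z_n(t)=\sum_{k=1}^K\big[W_k(T_k(t_k))+D_k(t_k)\big].\tag{9}$$
We compare this with (2) term by term. Fix $k$, and take $n$ so large that $M_n+1\le\delta r$.

**The clock and the count.** Let $(A(u),\alpha(u))$ stand for either $(T_k(u),g_ku)$ or $(D_k(u),v_ku^2/2)$. We claim that
$$\sup_{|u|<M_n}\frac{|A(u)-\alpha(u)|}{1+|\alpha(u)|}\to0\quad\text{in probability.}\tag{10}$$
Below, $C$ denotes constants that do not depend on $n$, $u$ or $\varepsilon$.

Since $n=r^3$, $E\theta=1$ and $E\xi=0$,
$$ET_k(u)=r\int_{a_k^*}^{a_k^*+u/r}g(x)\,dx,\qquad ED_k(u)=r^2\sigma_k[S(a_k^*+u/r)-S(a_k^*)].$$
Both variables in (8) are sums of $n$ i.i.d. terms. Bounding the variance of each term by its second moment, and using $d_i^2=2d_i$ in the windows, we get
$$\operatorname{Var}T_k(u)\le\frac{E\theta^2}{r},\qquad\operatorname{Var}D_k(u)\le\frac{2\,ED_k(u)}{r}.$$
Now $(M_n+1)/r\to0$. So the continuity of $g$ and (4) give, in both cases and uniformly in $0<|u|\le M_n+1$,
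$$\frac{EA(u)}{\alpha(u)}\to1,\qquad\frac{\operatorname{Var}A(u)}{\alpha(u)^2}\le\frac{C}{ru^2}.$$

Fix $\varepsilon\in(0,1)$, and consider the grid of points $u=j\varepsilon$, $j\in\mathbb Z$, with $|u|\le M_n+1$. By Chebyshev's inequality, the probability that $|A(u)-EA(u)|>\varepsilon|\alpha(u)|$ at some grid point is at most
$$\sum_{j\ne0}\frac{C}{r\varepsilon^4j^2}\to0.$$
Hence, with probability tending to one, $|A-\alpha|\le2\varepsilon|\alpha|$ on the whole grid. On this event, let $|u|<M_n$, and let $u'$ be either end of a grid cell containing $u$. As $\alpha$ is a multiple of $u$ or of $u^2$, we have $|\alpha(u')-\alpha(u)|\le C\varepsilon(1+|\alpha(u)|)$. Therefore
$$|A(u')-\alpha(u)|\le2\varepsilon|\alpha(u')|+|\alpha(u')-\alpha(u)|\le C\varepsilon(1+|\alpha(u)|).$$
By monotonicity, $A(u)$ lies between the two values $A(u')$, so it satisfies the same bound. This proves (10).

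**The Brownian term.** Put
$$\omega(\varepsilon):=\sup\left\{\frac{|W_k(s')-W_k(s)|}{1+s^2}:\ s,s'\in\mathbb R,\ |s'-s|\le\varepsilon(1+|s|)\right\}.$$
By (B1), the ratio tends to zero as $|s|\to\infty$, uniformly over $|s'|\le1+2|s|$. On bounded sets, $W_k$ is uniformly continuous. So $\omega(\varepsilon)\to0$ almost surely as $\varepsilon\downarrow0$. For each $\varepsilon$, (10) shows that with probability tending to one,
$$|W_k(T_k(u))-W_k(g_ku)|\le\omega(\varepsilon)(1+g_k^2u^2)\qquad\text{for all }|u|<M_n.$$
Subtract (2) from (9), and apply this bound to the Brownian terms and (10) to the counts. We obtain $\Delta_n\to0$ in probability. ∎

### 3.3 Proof of Theorem 1

We saw in Subsection 3.1 that $\mathcal V$ is positive definite. The other assertions concern only distributions, so we may use the samples of Theorem 3. Put $\hat t_n:=r(\hat a_n-a^*)$. By Lemma 4, we can choose $M_n\to\infty$ with $M_n=o(r)$ and $\mathbf P(\|\hat t_n\|<M_n)\to1$. By Theorem 3, $Z_n\to Z$ uniformly on compact sets in probability, and hence in distribution.

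The process $Z$ is continuous, and by (B1), almost surely
$$\frac{Z(t)}{t^T\mathcal Vt/2}\to1\qquad\text{as }\|t\|\to\infty.\tag{11}$$
So it has a minimizer. Uniqueness follows from the standard argument for Brownian extrema. Let $z(u):=W_k(g_ku)+v_ku^2/2$ be one of the terms in (2). If $z$ has two minimizers, then for some rationals $p<q$ the variable
$$\inf_{u\ge q}z(u)-\inf_{u\le p}z(u)=\inf_{u\ge q}[z(u)-z(q)]+[z(q)-z(p)]-\inf_{u\le p}[z(u)-z(p)]$$
vanishes. The three terms on the right are independent and the middle one has a density, so this has probability zero. Thus $Z$ has an almost surely unique minimizer $U$.

Fix $\varepsilon>0$. By continuity, uniqueness and (11),
$$\kappa:=\inf_{\|t-U\|\ge\varepsilon}\frac{Z(t)-Z(U)}{2+\|t\|^2+\|U\|^2}>0\qquad\text{almost surely.}$$
Let $n$ be large, and suppose that $\|\hat t_n\|<M_n$ and $\|U\|<M_n$. Then $a^*+U/r\in U_K$, so $Z_n(\hat t_n)\le Z_n(U)$, and therefore
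$$Z(\hat t_n)-Z(U)\le\Delta_n\big(2+\|\hat t_n\|^2+\|U\|^2\big).$$
Consequently,
$$\mathbf P(\|\hat t_n-U\|\ge\varepsilon)\le\mathbf P(\Delta_n\ge\kappa)+\mathbf P(\|\hat t_n\|\ge M_n)+\mathbf P(\|U\|\ge M_n)\to0.$$
So $n^{1/3}(\hat a_n-a^*)$ converges to $U$ in probability for these samples, and in distribution for any samples from $P$. ∎

**Proof of Corollary 2** Since $\hat t_n\to^{\mathcal L}U$, equations (3) and (4) give
$$n^{2/3}[L(\hat a_n)-L(a^*)]=\hat t_n^T\mathcal V\hat t_n/2+o_{\mathbf P}(1)\to^{\mathcal L}U^T\mathcal VU/2.\qquad∎$$

## References

M. Banerjee and I. W. McKeague. Confidence sets for split points in decision trees. *Ann. Statist.*, 35(2):543–574, 2007.

H. Chernoff. Estimation of the mode. *Ann. Inst. Statist. Math.*, 16:31–41, 1964.

C. Durot. On the $\mathbb L_p$-error of monotonicity constrained estimators. *Ann. Statist.*, 35(3):1080–1104, 2007.

C. Durot and H. P. Lopuhaä. Limit theory in monotone function estimation. *Statist. Sci.*, 33(4):547–567, 2018.

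Q. Han and K. Kato. Berry–Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. *Ann. Appl. Probab.*, 32(2):1459–1498, 2022.

J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.*, 18(1):191–219, 1990.

F. B. Knight. On the random walk and Brownian motion. *Trans. Amer. Math. Soc.*, 103:218–228, 1962.

S. Leurgans. Asymptotic distributions of slope-of-greatest-convex-minorant estimators. *Ann. Statist.*, 10(1):287–296, 1982.

D. McDonald. On local limit theorem for integer-valued random variables. *Theory Probab. Appl.*, 24, 1979.

F. Merkl and L. Mohammadi. Optimal third root asymptotic bounds in the statistical estimation of thresholds. *Ann. Statist.*, 35(5):2193–2218, 2007.

L. Mohammadi and S. van de Geer. On threshold-based classification rules. In *Mathematical Statistics and Applications: Festschrift for Constance van Eeden*, IMS Lecture Notes Monograph Series, 42:261–280, 2003.

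L. Mohammadi and S. van de Geer. Asymptotics in empirical risk minimization. *J. Mach. Learn. Res.*, 6:2027–2047, 2005.

P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press, Cambridge, 2010.

A. V. Skorokhod. *Studies in the Theory of Random Processes*. Addison-Wesley, Reading, MA, 1965.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer-Verlag, New York, 1996.
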